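# The reach set of a reversible planning domain model is linear on almost all states

Claude

*Autonomous unpublished manuscript*

## Abstract

The functionality of a planning domain model is its reach set: the pairs of states that its plans connect, for every set of objects. This paper determines that set on almost all states, for every reversible lifted STRIPS domain. A state is *rich* if every small pattern of atoms can be completed by a constant fraction of the objects. Almost every state is rich, although the sparse legal states of typical benchmarks are not.

We prove that two rich states with sufficiently many objects are connected by a plan exactly when a state equation has an integer solution. For a fixed domain this is decidable in polynomial time, and a plan within a constant factor of optimal can be found in randomised polynomial time.

This yields a semantic distance between reversible domains without nullary predicates. The probability that one such domain solves a random solvable problem of another converges to $0$ or to $1/N$ for an integer $N$, and the limit is computable. Without reversibility, reachability between rich states is NP-hard under randomised reductions, and it is undecidable whether this probability tends to $1$.

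## 1. Introduction

A learned or reformulated planning domain model should solve the same problems as its reference model. Shrinah, Long and Eder (2021) formalised this requirement as equality of *reach sets*, taken over all states and all sets of objects. Their tool, D-VAL, removes redundant operators and tries to match the remaining ones. They also proposed, as future work, a distance between domains that are not equivalent.

To measure how far apart two functionalities are, one needs to know what a reach set looks like. No efficient description can be expected in the worst case, even when every action can be undone. For example, the moves of nondeterministic constraint logic form a single reversible domain, and reachability under these moves is PSPACE-complete (Hearn & Demaine, 2005).

This paper shows that such behaviour is confined to an exponentially small fraction of the states. There are three results.

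1. **The reach set is linear on rich states.** In a reversible domain with sufficiently many objects, a rich state $t$ is reachable from a rich state $s$ exactly when their difference is an integer combination of the effects of certain ground actions. The order of the actions and the signs of the coefficients do not matter. The optimal plan length is then within a constant factor of the number of atoms on which $s$ and $t$ differ. In an arbitrary domain, the same kind of equation describes *mutual* reachability between rich states.

2. **Agreement between domains takes only discrete values.** Take two reversible domains without nullary predicates. Draw a uniform initial state, and then a uniform goal state among those reachable in the first domain. The probability that the second domain solves this problem has a computable limit in $\{1,\frac12,\frac13,\dots\}\cup\{0\}$. Hence a domain that solves more than half of these problems in the limit solves all but an exponentially small fraction of them. The limits define a distance between domains.

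3. **Reversibility cannot be dropped.** For irreversible domains, reachability between rich states can be NP-hard under randomised reductions, and it is undecidable whether the probability tends to $1$.

The results have a definite scope. Goals are complete states, and reversibility is required on all states. "Almost all" refers to the uniform distribution on the states over which Shrinah et al. quantify. Rich states are dense, so the theorems say nothing about, for instance, the legal states of Blocksworld. The constants depend on the domain and are large.

### 1.1 Paper overview

Section 2 discusses related work, and Sections 3 and 4 give the definitions. Section 5 outlines the main proof, Section 6 states the theorems, and Section 7 works through an example. Section 8 concludes. The proofs are in Appendices A to C.

## 2. Related work

Shoeeb and McCluskey (2011) introduced strong and weak equivalence of domain models, and Shrinah et al. (2021) introduced the functional equivalence used here. Chrpa et al. (2023) compare models by the number of edits needed to make them strongly equivalent. That measure is syntactic, so it can be positive for domains that solve the same problems. Our distance depends only on reach sets.

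Matching irredundant operators does not give a complete invariant of functionality. Write $p\to q$ for the operator that requires and deletes $p(x)$ and adds $q(x)$, and compare
$$\{p\to q,\ q\to r,\ r\to p\}\quad\text{with}\quad\{p\to q,\ q\to p,\ q\to r,\ r\to q\}.$$
In both domains, an object with $j\ge1$ true atoms can reach exactly the nonempty sets of at most $j$ atoms. Both domains are simple and all their operators are primitive, in the sense of Shrinah et al., but the numbers of operators differ. The necessity direction of their Simple Domains Reachability Theorem therefore fails as stated. We use their definitions and none of their theorems.

The state equation is a standard *necessary* condition for reachability (Bonet, 2013). Its integer version corresponds to invariants modulo integers (Desel et al., 1996), and related invariants are used to prove planning tasks unsolvable (Christen et al., 2022). For reversible moves on a fixed number of counters, the integer equation is also sufficient when all counters are large (see Diaconis et al., 1998). A planning state has a growing number of Boolean variables and no such slack. Our contribution is to prove sufficiency in this setting, for every reversible domain. Bylander (1996) studied a different average-case model, in which propositional operators are drawn at random.

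The proof borrows several ideas.

- Richness is a quantitative form of the extension axioms of Fagin (1976).
- The alternating sums in Lemma 4 are the octahedra of Graver and Jurkat (1973) and Wilson (1973).
- Converting an integer solution into a genuine one with a sparse random reserve follows the strategy of Keevash (2014) for designs.
- The order of the actions comes from the theorem of Beck and Fiala (1981).

Linear equations invariant under renaming have been studied by Ghosh et al. (2022) and, over fields for the Rado graph, by Yang et al. (2026). Lemma 6 is a quantitative integer statement in that line. Theorem 2 resembles the modular convergence law of Kolaitis and Kopparty (2013), which concerns first-order logic with parity quantifiers and does not cover reachability.

## 3. Preliminaries

### 3.1 States, cells and moves

A domain $D=(P,O)$ has finitely many predicates and operators. An operator has parameters, a precondition, add effects and delete effects. The precondition may be any Boolean combination of atoms and equalities over the parameters. Types are treated as unary predicates that never change. Let $r\ge1$ bound the arities, and let $k\ge r$ bound the number of parameters.

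A *state* over a finite, possibly empty, set $U$ of objects is a set of ground atoms. The *reach set* $\Gamma(D,U)$ consists of the pairs $(s,t)$ such that a possibly empty plan leads from $s$ to $t$. The domain is *reversible* if $\Gamma(D,U)$ is symmetric for every $U$.

For $Y\subseteq U$, the restriction $s|Y$ contains the atoms of $s$ with all arguments in $Y$. We say that $s$ *extends* $s|Y$. For a state $v$ over $Y$, let $s\triangleleft v$ be $s$ with $s|Y$ replaced by $v$. An *embedding* of a state $u$ into $s$ is an isomorphism from $u$ onto a restriction of $s$. If several states agree pairwise on their common objects, their union extends them all.

A *cell* is a set $A$ of at most $r$ objects. Its *value* $s(A)$ is the set of atoms of $s$ whose set of arguments is exactly $A$. In particular, $s(\emptyset)$ holds the nullary atoms. A state is an independent choice of one value for each cell.

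A *move* is a triple $(X,u,v)$, where $|X|\le k$ and $u,v$ are states over $X$. It applies to $s$ if $s|X=u$, and it produces $s\triangleleft v$. It is a *move of $D$* if some action with arguments in $X$ takes $u$ to $v$. A *move system* is a set of moves closed under renaming objects and under exchanging $u$ and $v$. Up to renaming it is finite.

Let $\Sigma(D)$ consist of the moves of $D$ and their inverses. If $D$ is reversible, each inverse is realised by a plan of bounded length within $X$. Hence $D$ and $\Sigma(D)$ have the same reach sets, and their plan lengths agree up to a constant factor.

### 3.2 Rich states

A *demand* over $Y\subseteq U$ assigns a value to each cell of $Y\cup\{z\}$ that contains the new symbol $z$. An object of $U\setminus Y$ *meets* the demand in $s$ if substituting it for $z$ gives the values in $s$.

**Definition 3.1.** A state over $n$ objects is *$m$-extendable* if every demand over fewer than $m$ objects is met by some object. It is *$(m,\eta)$-rich* if every such demand is met by at least $\eta n$ objects.

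Let $w$ be a state over at most $m$ objects. If $s$ is $m$-extendable, every embedding of a restriction of $w$ into $s$ extends to an embedding of $w$. If $s$ is $(m,\eta)$-rich and $h$ objects remain to be mapped, there are at least $(\eta n)^h$ such extensions.

In a uniform random state, different objects meet a given demand independently, each with probability at least $2^{-|P|m^r}$. By the Chernoff and union bounds, the state is $(m,2^{-|P|m^r-1})$-rich with probability $1-e^{-\Omega(n)}$. The same argument shows that every finite state has a finite $m$-extendable extension.

## 4. The definition of the state equation and of coverage

Fix a move system $\Sigma$. The first step is a local relaxation that identifies the values each cell might take.

**Definition 4.1.** Let $s$ be a state over $Y$. Let $(X,u,v)$ be a move, with $X$ not necessarily contained in $Y$, such that $u$ and $s$ agree on $X\cap Y$. Then $s$ and $s\triangleleft(v|(X\cap Y))$ are *neighbours*. The equivalence relation generated by neighbours is written $\approx$, and its classes are *boxes*. For a cell $A$, put $V_s(A)=\{w(A):w\approx s|A\}$.

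**Lemma 1 (Box Lemma).** *Let $s,t$ be states over $U$, and let $Y\subseteq U$.*

(a) *If $s\approx t$, then $s|Y\approx t|Y$.*

(b) *If $v\approx s|Y$, then $s\triangleleft v\approx s$.*

(c) *$t\approx s$ if and only if $t(A)\in V_s(A)$ for every cell $A$.*

Take a unit vector $e_{A,a}$ for each cell $A$ and value $a$, and put $[s]=\sum_A e_{A,s(A)}$. The *vector* of a move $(X,u,v)$ is $[v]-[u]$. The move *fits* $s$ if $X\subseteq U$ and $u\approx s|X$.

**Definition 4.2.** The *lattice* $L(s)$ is the group generated by the vectors of the moves that fit $s$. The *state equation* for $(s,t)$ is the condition
$$[t]-[s]\in L(s).$$

The lattice depends only on the box of $s$. Applying a move preserves the box, so the state equation is necessary for reachability. The lattice lies in the free abelian group $M(s)$ with basis
$$d_{A,a}=e_{A,a}-e_{A,s(A)},\qquad a\in V_s(A)\setminus\{s(A)\}.$$
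By Lemma 1(c), $[t]-[s]\in M(s)$ implies $t\approx s$.

We also need $\Lambda(s)\subseteq M(s)$, the set of vectors supported on cells of $U$ that lie in $L(s^*)$ for some finite extension $s^*$ of $s$. We write $x\equiv_\ell y$ if $x-y$ is a sum of at most $\ell$ vectors of fitting moves. The norm $\|\cdot\|$ is the $\ell_1$ norm.

**Definition 4.3.** Let $D_1,D_2$ have the same predicates. Draw $s$ uniformly from the states over $n$ objects, and draw $t$ uniformly from the states reachable from $s$ in $D_1$. The *coverage* $\operatorname{cov}_n(D_1,D_2)$ is the probability that $t$ is reachable from $s$ in $D_2$.

If $D_1$ is reversible, its reach set partitions the states into classes, so $t$ is also uniform. Both states are then rich with probability $1-e^{-\Omega(n)}$.

## 5. The road map of the proof

Suppose that the state equation holds. The moves in a solution need not be applicable, and executing some of them may destroy the richness needed for the others. We overcome this in four stages.

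1. Any *bounded* sum of fitting moves that leads to a state can be executed. Spare objects are borrowed to set up the preconditions, and the equation guarantees that they are all restored (Lemma 3).
2. Modulo the lattice, a change to one cell can be stored in a bounded group of other cells, called a *register* (Lemma 4).
3. The equation has a solution of size linear in the difference between the two states (Lemma 6).
4. We change $s$ into $t$ piece by piece and keep the current violation of the equation in registers. There is not enough room to give registers to every cell. We therefore transfer the violation to a sparse random set of cells, and order the pieces so that it stays logarithmic there (Lemma 7). The same sparse set keeps spare objects available throughout.

## 6. Theorems

### 6.1 Linear Reach Set Theorem

**Theorem 1 (Linear Reach Set Theorem).** *For every reversible domain $D$ there are constants $m$ and $\gamma$ with the following property. Let $\eta>0$, let $n$ be sufficiently large in terms of $D$ and $\eta$, and let $s,t$ be $(m,\eta)$-rich states over a set $U$ of $n$ objects. Then, for the move system $\Sigma(D)$,*
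$$(s,t)\in\Gamma(D,U)\iff[t]-[s]\in L(s).$$
*When this holds, some plan has at most $\gamma\,|s\triangle t|$ actions. For fixed $D$ and $\eta$, the condition can be tested in polynomial time, and a randomised polynomial-time algorithm finds such a plan with probability $1-o(1)$.*

An action changes a bounded number of atoms, so this plan is within a constant factor of optimal.

For an arbitrary domain $D$, call a move $(X,u,v)$ of $D$ *undoable* if some extension $w$ of $u$ is reachable from $w\triangleleft v$. The undoable moves and their inverses form a move system $\Sigma^\circ(D)$.

**Corollary 1.** *For every domain $D$ there is an $m$ such that, for every $\eta>0$ and all sufficiently large $n$, two $(m,\eta)$-rich states over the same $n$ objects are reachable from each other if and only if they satisfy the state equation of $\Sigma^\circ(D)$.*

Both statements are proved in Appendix A.

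### 6.2 Functional Distance Theorem

**Theorem 2 (Functional Distance Theorem).** *Let $D_1,D_2$ be reversible domains with the same predicates.*

(a) *It is decidable whether $\operatorname{cov}_n(D_1,D_2)\to1$. If so, the coverage is $1-e^{-\Omega(n)}$.*

(b) *If there are no nullary predicates, then $\operatorname{cov}_n(D_1,D_2)\to1/N(D_1,D_2)$, where $N(D_1,D_2)\in\{1,2,\dots,\infty\}$ is computable from the two domains.*

(c) *On reversible domains with a fixed set of predicates, none of them nullary,*
$$\delta(D_1,D_2)=\log N(D_1,D_2)+\log N(D_2,D_1)$$
*is a pseudometric with values in $[0,\infty]$. It vanishes exactly when each domain solves almost all random problems of the other.*

Domains with different predicate names can be compared by minimising $\delta$ over the bijections that preserve arity. The assumption in (b) is needed. With only two nullary predicates, let $D_1$ connect all four states and let $D_2$ have classes of sizes three and one. The coverage is then $5/8$.

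Theorem 2 is proved in Appendix B.

### 6.3 Irreversibility Theorem

**Theorem 3 (Irreversibility Theorem).**

(a) *There is a fixed STRIPS domain such that, for every $m$ and some $\eta>0$, reachability between $(m,\eta)$-rich states is NP-hard under randomised polynomial-time reductions.*

(b) *For arbitrary domains $D_1,D_2$, it is undecidable whether $\operatorname{cov}_n(D_1,D_2)\to1$.*

Theorem 3 is proved in Appendix C.

## 7. Worked example

Take a unary predicate *on* and a binary predicate *link* that never changes. The domain $D_1$ switches any single object on or off. The domain $D_2$ takes $j$ distinct objects that are pairwise linked in both directions. It switches them all on if all are off, and all off if all are on.

A box of $D_2$ fixes the links and leaves *on* free. So the lattice is generated by the indicator vectors of the linked $j$-sets, whatever their current status. In a rich state, any two objects can be completed to linked $j$-sets by the same $j-1$ further objects. The lattice therefore consists of all changes whose total is divisible by $j$.

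By Theorem 1, two large rich states with the same links are connected in $D_2$ exactly when their numbers of objects that are on agree modulo $j$. Hence $N(D_1,D_2)=j$, $N(D_2,D_1)=1$ and $\delta=\log j$. In particular, every limit $1/j$ occurs.

Richness matters here. Let $j=3$, let the links form disjoint groups of four mutually linked objects, and let two objects in each group be on. No action of $D_2$ applies. Yet the state equation allows switching one object off and another in the same group on.

## 8. Conclusions and future work

On almost all states, the functionality of a reversible domain is captured by the lattice that its actions generate. This makes planning on those states polynomial for each fixed domain. In the absence of nullary predicates, it also gives a computable distance between domains.

Two questions remain open. The first is whether a similar description holds for random states that obey sparse invariants, such as each package having one location. The second is how quickly the coverage tends to zero when $N=\infty$, which would refine the distance between domains that are far apart.

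## Appendix A. Proof of Theorem 1

Fix a move system $\Sigma$. Unless stated otherwise, "bounded" and $O(\cdot)$ refer to constants that depend only on $P$ and $\Sigma$. We prove the following statement.

**Proposition 1.** *There is a constant $\gamma$ such that for every $m'$ there is an $m$ with the following property. Let $\eta>0$, let $n$ be sufficiently large, and let $s,t$ be $(m,\eta)$-rich states over the same $n$ objects with $[t]-[s]\in\Lambda(s)$. Then at most $\gamma|s\triangle t|$ moves lead from $s$ to $t$, through $m'$-extendable states only.*

### A.1 Boxes and borrowed objects

**Proof of Lemma 1.** A move that makes two states neighbours also makes their restrictions neighbours. This gives (a).

For (b), take a chain of neighbours from $s|Y$ to $v$. Rename the objects of its moves that lie outside $Y$ so that they lie outside $U$. The same moves then form a chain from $s$ to $s\triangleleft v$.

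The forward direction of (c) follows from (a). For the converse, start from $s$ and process the cells in order of decreasing size. At a cell $A$, overwrite the current state with some $w\approx s|A$ that has $w(A)=t(A)$. By (a) and (b), this stays in the box. It changes only $A$ and its proper subsets, which are processed later. The final state is $t$. ∎

**Lemma 2 (Setter Lemma).** *Let $u$ be a state over a cell $A$, and let $a\in V_u(A)$. There are states $w_0,w_1$ over $A\cup H$, with $H$ disjoint from $A$ and of bounded size, such that:*

- *$w_0|A=u$;*
- *$w_1|A$ is $u$ with the value of the cell $A$ changed to $a$;*
- *boundedly many moves lead from $w_0$ to $w_1$.*

**Proof.** By Lemma 1(c), the two required states over $A$ are joined by a chain of neighbours. Let $(X_i,u_i,v_i)$ be its moves, renamed so that the sets $X_i\setminus A$ are pairwise disjoint. Let $w_0$ agree with $u$ on $A$, and with $u_i$ on the cells of $X_i$ not contained in $A$. All other cells are empty. The latter cells of $X_i$ are touched by move $i$ only, so the moves apply in order. The bounds hold because there are finitely many triples $(A,u,a)$ up to renaming. ∎

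We call this sequence of moves a *setter*. It can be run forwards or backwards. Its *private cells* are the cells of $A\cup H$ that meet $H$.

**Lemma 3 (Execution Lemma).** *For every $\ell$ there is an $m(\ell)$ with the following property. If $s$ is $m(\ell)$-extendable and $[t]-[s]\equiv_\ell0$, then $t$ is reached from $s$ by at most $m(\ell)$ moves, which together involve at most $m(\ell)$ objects.*

**Proof.** Write $[t]-[s]=\sum_i([v_i]-[u_i])$ for at most $\ell$ fitting moves $(X_i,u_i,v_i)$, and let $Y=\bigcup_iX_i$. For each cell $A\subseteq Y$ and each $a\in V_s(A)\setminus\{s(A)\}$, fix a setter $G(A,a)$ for $s|A$ and $a$.

For each $i$ in turn, do the following.

1. Run $G(A,u_i(A))$ forwards for the cells $A\subseteq X_i$ with $u_i(A)\ne s(A)$, in order of decreasing size.
2. Apply move $i$.
3. Run $G(A,v_i(A))$ backwards for the cells $A\subseteq X_i$ with $v_i(A)\ne s(A)$, in order of increasing size.

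Each round returns the state on $Y$ to $s|Y$. After the last round, run $G(A,t(A))$ forwards for the cells with $t(A)\ne s(A)$, in order of decreasing size. Whenever a setter is run at $A$, all proper subsets of $A$ have their values from $s$, as the setter requires.

It remains to supply the private cells. For $a\ne s(A)$, the number of forward runs of $G(A,a)$ minus the number of backward runs is
$$\#\{i:u_i(A)=a\}-\#\{i:v_i(A)=a\}+\mathbf 1_{t(A)=a}.$$
This is zero, by the $(A,a)$ coordinate of the equation. Pair each forward run with a backward run, and give each pair its own copy of $H$. Initialise the private cells of that copy as in $w_0$ if the forward run comes first, and as in $w_1$ otherwise. No other run touches these cells, and the second run of the pair restores them.

This defines an extension of $s|Y$ whose size is bounded in terms of $\ell$. Embed it into $s$, fixing $Y$. The schedule then leads from $s$ to $t$. ∎

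**Lemma 4 (Register Lemma).** *There is a constant $h$ with the following property. Let $u$ be a state over a cell $A$, and let $a\ne b$ lie in $V_u(A)$. There are states $w\approx w'$ over $A\cup H$, with $H$ disjoint from $A$ and $|H|=h$, such that:*

- *$w|A=u$;*
- *every cell $C$ on which $w$ and $w'$ differ meets $H$ and has $|C|\ge|A|$;*
- *$[w']-[w]\equiv_h e_{A,b}-e_{A,a}$.*

**Proof.** Apply Lemma 2 to $u$ with its value at $A$ changed to $a$, and to the target value $b$. This gives $w_0,w_1$ over $A\cup H_0$. Put $g_0=[w_1]-[w_0]$.

Introduce a new twin for each object of $A$. For $I\subseteq A$, let $\sigma_I$ replace the objects of $I$ by their twins. The states $\sigma_Iw_0$ agree on their common objects. Let $\hat w$ be their union, and put
$$g=\sum_{I\subseteq A}(-1)^{|I|}\sigma_Ig_0 .$$
This is a sum of boundedly many vectors of moves that fit $\hat w$.

If a cell of $A\cup H_0$ omits some $x\in A$, its terms for $I$ and $I\triangle\{x\}$ cancel. The cells that contain $A$ have pairwise distinct images under the maps $\sigma_I$. Therefore
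$$g=(e_{A,b}-e_{A,a})-\sum_{C\in\mathcal C}(e_{C,b_C}-e_{C,a_C}).$$
Here each $C\in\mathcal C$ contains an object outside $A$ and has $|C|\ge|A|$, and $a_C,b_C\in V_{\hat w}(C)$.

Obtain $w$ from $\hat w$ by giving $A$ the value $u(A)$ and each $C\in\mathcal C$ the value $a_C$. Obtain $w'$ in the same way with the values $b_C$. Both lie in the box of $\hat w$ by Lemma 1(c). Finally, add unused objects so that a single constant $h$ serves all cases. ∎

A *register in $s$* for the *unit* $e_{A,b}-e_{A,a}$ is an embedding of $w$ into $s$ that fixes $A$, where $u=s|A$. Its *root* is $A$. Its *cells* are the images of the cells on which $w$ and $w'$ differ. *Charging* it gives these cells their values from $w'$. Its *charge* is the image of $[w']-[w]$.

### A.2 Short solutions of the state equation

A *signed embedding* is an integer combination of embeddings of one state into another. Restriction to a subset of the objects is extended linearly.

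**Lemma 5 (Marginal Lemma).** *There is a computable function $c(j,K)$ with the following property. Let $u$ be a state over a set $X$ with $|X|=j\ge1$, and let $w$ be a $c(j,K)$-extendable state with $w(\emptyset)=u(\emptyset)$. For each $Y\subsetneq X$, let $\mu_Y$ be a signed embedding of $u|Y$ into $w$ of norm at most $K$. Suppose that $\mu_Y$ restricts to $\mu_Z$ whenever $Z\subseteq Y$. Then some signed embedding of $u$ into $w$, of norm at most $c(j,K)$, restricts to every $\mu_Y$.*

**Proof.** Regard the elements of $X$ as variables, and call $w$ the host. It suffices to find a signed embedding of computably bounded norm into some extension of the host. The boundedly many new objects that it uses can then be copied into $w$ by extendability, fixing the old objects that it uses.

Write $\partial_y$ for the restriction that forgets the variable $y$. We prove a claim in which a set $Q$ of host objects is held fixed.

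*Claim.* Let $u$ be a state over $Q\sqcup X$ that agrees with the host on $Q$, and consider only embeddings that fix $Q$. Let $x\in X$ and $J\subseteq X\setminus\{x\}$. Let $\xi$ be a signed embedding of $u$ without $x$, such that $\partial_y\xi=0$ for all $y\in J$. Then $\xi$ has a *lift*: a signed embedding $\mu$ of $u$ into an extension of the host, with $\partial_x\mu=\xi$ and $\partial_y\mu=0$ for all $y\in J$. Moreover $\|\mu\|\le c_{|X|}\|\xi\|$, where $c_1=1$ and $c_j=1+2(j-1)c_{j-1}$.

We use induction on $|X|$. Take a variable $y\in X\setminus\{x\}$. For each object $z$ that is a value of $y$ in $\xi$, add a twin $z'$ to the host. For each old cell containing $z$, the cell with $z'$ in place of $z$ gets the correspondingly renamed value. All other new cells are empty. Let $\xi'$ be $\xi$ with each value of $y$ replaced by its twin. Then $\xi'$ also satisfies the hypotheses.

We first lift $\xi-\xi'$. Let $\xi^z$ be the part of $\xi$ in which $y\mapsto z$, with $y$ forgotten. Let $u^z$ be the union of the two copies of $u$ in which $y$ is renamed to $z$ and to $z'$. Then $\xi^z$ satisfies the hypotheses for $u^z$, with fixed set $Q\cup\{z,z'\}$, variables $X\setminus\{y\}$, and the set $J\setminus\{y\}$. By induction it has a lift $\mu^z$.

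Extend $\mu^z$ once by $y\mapsto z$ and once by $y\mapsto z'$, and subtract. The difference is annihilated by $\partial_y$, and by $\partial_{y'}$ for every $y'\in J\setminus\{y\}$. Summing over $z$ gives a lift of $\xi-\xi'$ of norm at most $2c_{|X|-1}\|\xi\|$.

Replace $\xi$ by $\xi'$, and repeat this for every $y\in X\setminus\{x\}$. Different variables now take their values in disjoint sets. Add one object $a$ to the host, and define the cells containing it so that $x\mapsto a$ extends every embedding in $\xi$. These requirements do not conflict, because each object outside $Q$ determines its variable. Extending $\xi$ by $x\mapsto a$ gives a lift of $\xi$. This last step is also the whole argument when $|X|=1$, and the claim follows.

Now take $Q=\emptyset$, start with $\mu=0$, and treat the variables one at a time. Suppose that $\partial_y\mu=\mu_{X\setminus\{y\}}$ for all $y\in J$, and let $x\notin J$. Put $\xi=\mu_{X\setminus\{x\}}-\partial_x\mu$. The compatibility assumption gives $\partial_y\xi=0$ for $y\in J$. Adding a lift of $\xi$ to $\mu$ corrects the restriction for $x$ and preserves the earlier ones. All the bounds are computable. ∎

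**Lemma 6 (Filling Lemma).** *There is an $m_0$, computable from $\Sigma$, such that if $s$ is $m_0$-extendable and $x\in\Lambda(s)$, then $x\equiv_{O(\|x\|)}0$. In particular, $\Lambda(s)=L(s)$.*

**Proof.** Let $s$ be over $U$, and let $x\in L(s^*)$ for an extension $s^*$ over $U^*$. Take $c$ to be monotone with $c(j,K)\ge K$. Put $K_0=1$ and $K_j=c(j,K_{j-1})$.

For each cell $B\subseteq U$, in order of increasing size, choose $W_B\subseteq U$ such that:

- $W_B$ contains $B$ and every $W_{B'}$ with $B'\subsetneq B$;
- $s|W_B$ is $K_k$-extendable;
- $|W_B|$ is bounded.

To do so, take a finite $K_k$-extendable extension of the part that must be included, and embed it into $s$. The sizes involved are computably bounded, and this determines $m_0$.

For $B\subseteq X\subseteq U^*$, with $B$ a cell of $U$ and $|X|\le k$, we define a signed embedding $\mu_{B,X}$ of $s^*|X$ into $s|W_B$. It has norm at most $K_{|X|}$ and restricts to $\mu_{B\cap Y,Y}$ on each $Y\subseteq X$. If $X=B$, take the identity. Otherwise apply Lemma 5, by induction on $|X|$.

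For each cell $B\subseteq U$, define a linear map on vectors over $U^*$ by
$$\Psi_B(e_{A,a})=\sum_\varphi\mu_{B\cap A,A}(\varphi)\,e_{\varphi A,\varphi a}.$$
Let $(X,u,v)$ be a move that fits $s^*$. By compatibility,
$$\Psi_B([v]-[u])=\sum_\varphi\mu_{B\cap X,X}(\varphi)\,([\varphi v]-[\varphi u]).$$
Each move $(\varphi X,\varphi u,\varphi v)$ fits $s|W_B$. Thus $\Psi_B$ maps $L(s^*)$ into $L(s|W_B)$, and so
$$x_B:=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\Psi_{B'}x\ \in\ L(s|W_B).$$

For a cell $A\subseteq U$, the vector $\Psi_{B'}e_{A,a}$ depends on $B'$ only through $B'\cap A$. Hence $e_{A,a}$ contributes to $x_B$ only when $B\subseteq A$. By Möbius inversion, its contributions sum to $\Psi_Ae_{A,a}=e_{A,a}$. Therefore
$$x=\sum_Bx_B,\qquad\sum_B\|x_B\|\le4^rK_k\|x\|.$$

Up to renaming, there are finitely many lattices $L(s|W_B)$. Fix a basis for each, and express each basis vector as a sum of move vectors. Then $x_B$ is a sum of $O(\|x_B\|)$ vectors of moves that fit $s$. ∎

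The vectors $x_B$ use $\mu_{B,X}$ only for $X\subseteq U$. For fixed $\Sigma$, the decomposition can therefore be computed in time polynomial in $|U|$ and $\|x\|$, without knowing $s^*$.

### A.3 Ordering sparse vectors

We use the Beck–Fiala theorem in its standard vector form. For vectors $y_i$ with $\|y_i\|\le c$, one can find in polynomial time signs $\varepsilon_i=\pm1$ with $\|\sum_i\varepsilon_iy_i\|_\infty\le2c$. The next lemma is a standard consequence.

**Lemma 7 (Ordering Lemma).** *Fix $c\ge1$. Any $q\ge2$ vectors of norm at most $c$, with sum $S$, can be ordered in polynomial time so that every prefix sum is within $O_c(\log q)$, in the maximum norm, of $\lambda S$ for some $\lambda\in[0,1]$.*

**Proof.** Append a coordinate equal to $1$ to each vector, and split the vectors into two parts by their Beck–Fiala signs. The sum of each part is within $c+1$ of $S/2$. If $q\ge4(c+1)$, each part has at most $3q/4$ vectors. Order both parts recursively and concatenate them. Each level of the recursion adds at most $c+1$ to the error, and sets of fewer than $4(c+1)$ vectors have bounded error. ∎

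### A.4 Proof of Proposition 1

Put $x=[t]-[s]$. Then $t\approx s$ and $\|x\|\le2|s\triangle t|$. Step 5 produces a constant $\ell$ that depends only on $\Sigma$. Take
$$m\ge\max\{m_0,\ r+h,\ m(\ell)+m'\},\qquad p=(\log n)^{-5},\qquad R=\lceil(\log n)^2\rceil.$$
In Steps 1 and 3 only, implied constants may also depend on $m$ and $\eta$.

**Step 1: a sparse reserve.** Independently, put each nonempty cell into $T_s$ with probability $p$, into $T_t$ with probability $p$, and otherwise into neither. Let $T=T_s\cup T_t\cup\{\emptyset\}$. With probability $1-o(1)$, the following hold.

- **(T1)** Every demand over a set $Y$ of fewer than $m$ objects is met in $s$ by an object $z$ such that all cells of $Y\cup\{z\}$ containing $z$ lie in $T_s$. The same holds for $t$ and $T_t$.
- **(T2)** For every cell $F$ and every $j$ with $|F|<j\le r$, the number of cells of $T$ that contain $F$ and have size at most $j$ is $O(pn^{j-|F|})$.

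For (T1), each of the at least $\eta n$ objects that meet a demand succeeds independently with probability at least $p^{2^m}$, and there are polynomially many demands. Property (T2) follows from the Chernoff bound.

By (T1), *any state that agrees with $s$ on $T_s$, or with $t$ on $T_t$, is $m$-extendable.*

**Step 2: transfer to the reserve.** Define a linear map $\rho:M(s)\to M(s)$ on the basis. For $A\in T$, put $\rho(d_{A,a})=d_{A,a}$. For $A\notin T$, apply (T1) $h$ times to find a register in $s$ for $d_{A,a}$ whose cells all lie in $T_s$, and let $\rho(d_{A,a})$ be its charge. Then, for every $y\in M(s)$, the vector $\rho(y)$ is supported on $T$, and
$$\|\rho(y)\|=O(\|y\|),\qquad\rho(y)\equiv_{O(\|y\|)}y.\tag{1}$$

**Step 3: disjoint registers.** For each basis vector $d_{A,a}$ with $A\in T$, introduce two *counters*, with units $d_{A,a}$ and $-d_{A,a}$. Write $d_\kappa$ for the unit of a counter $\kappa$. For each counter we reserve $R$ registers in $s$ and $R$ registers in $t$ for its unit. We require all their cell sets to be pairwise disjoint and to avoid $T$.

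Call each register to be found a *request*. By richness, a request has at least $(\eta n)^h$ possible embeddings. For each request, draw $R$ of them independently and uniformly as *candidates*.

A candidate with root $A$ uses a given cell $C$ with probability $O(n^{-|C\setminus A|})$. This probability is zero unless $C\not\subseteq A$ and $|C|\ge|A|$. Two estimates follow from (T2), by grouping terms according to $F=A\cap C$ and $j=|C|$.

- Summing over $C\in T$, a candidate uses a cell of $T$ with probability $O(p)$.
- Summing over all candidates, the expected number that use a fixed cell $C$ is $O(R^2p)=o(1)$.

Fix a request, and let $\pi(C)$ be the probability that one of its candidates uses $C$. Then $\pi(C)=O(1/n)$ and $\sum_C\pi(C)=O(1)$. Let $Z$ be the sum of $\pi(C)$ over all cells $C$ of all candidates of the other requests, counted with multiplicity. It is a sum of independent nonnegative terms of size $O(1/n)$, and its mean is $o(1)$. By the Chernoff bound, $Z\le1/4$ with probability $1-e^{-\Omega(n)}$.

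Condition on such a choice of the other candidates. Each candidate of the fixed request then avoids both $T$ and all those candidates with probability at least $1/2$, independently. So all $R$ fail with probability at most $2^{-R}$. There are $O(Rn^r)$ requests. With probability $1-o(1)$, every request therefore has a successful candidate, and we reserve one for each.

**Step 4: the schedule.** Partition the cells into *blocks*. Each nonempty cell set of a reserved register is a block, and each remaining cell is a block by itself. Let $x_E$ be the part of $x$ on the block $E$. By Lemma 6, write $x=\sum_jg_j$ as a sum of $O(\|x\|)$ vectors of fitting moves.

There are two kinds of *items*:

- each block $E$ with $x_E\ne0$, with weight $\rho(x_E)$;
- each term $g_j$, with weight $-\rho(g_j)$.

The number $I$ of items is $O(\|x\|)=O(n^r)$. Each weight has bounded norm, and the weights sum to zero.

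Put first the items that are cells of $T_t\cup\{\emptyset\}$, and put last the items that are cells of $T_s$. The weights of the remaining *middle* items sum to minus the part of $x$ on $T$, which has maximum norm at most $1$.

For each counter, append two coordinates to the middle weights. One indicates that the item is a register of that counter in $s$, and the other that it is a register of that counter in $t$. Order the middle items by Lemma 7.

Let $z_i$ be the sum of the first $i$ weights, without the appended coordinates. Let $u_i$ be the state that agrees with $t$ on the blocks among the first $i$ items, and with $s$ elsewhere. Then
$$u_0=s,\qquad u_I=t,\qquad z_0=z_I=0,\qquad\|z_i\|_\infty=O(\log n).$$
By (1), for either kind of item,
$$[u_i]-[u_{i-1}]\equiv_{O(1)}z_i-z_{i-1}.\tag{2}$$

Call a reserved register *ready* at time $i$ if $u_i$ agrees on its cells with the state, $s$ or $t$, in which it was chosen. A register in $s$ fails to be ready only if its block is an item that has been processed. A register in $t$ fails only if its block is an item that has not yet been processed.

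The appended coordinates bound these two numbers, for each counter, by $\lambda R+O(\log n)$ and $(1-\lambda)R+O(\log n)$, with the same $\lambda$. Before the middle items we may take $\lambda=0$, and after them $\lambda=1$. Hence each counter always has at least $R-O(\log n)$ ready registers.

**Step 5: execution.** Write
$$-z_i=\sum_\kappa c_\kappa(i)\,d_\kappa,$$
where the $c_\kappa(i)$ are the positive and negative parts of the coordinates of $-z_i$ in the basis $d_{A,a}$. Then $c_\kappa(i)=O(\log n)$ and $\sum_\kappa|c_\kappa(i)-c_\kappa(i-1)|=O(1)$.

For large $n$, we can therefore select $c_\kappa(i)$ ready registers of each counter at each time $i$. At most one register ceases to be ready at each step. So the selections can be made to change by only $O(1)$ registers per step.

Let $s_i$ be $u_i$ with the selected registers charged. This is well defined, since they are ready and their cell sets are disjoint. We have $s_0=s$ and $s_I=t$, and $s_i\approx s$ by Lemma 1(c).

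The vector $[s_i]-[u_i]$ is the sum of the selected charges. Each charge is $\equiv_h$ the unit of its counter, and only $O(1)$ selections change at each step. Together with (2), this gives
$$[s_i]-[s_{i-1}]\ \equiv_{O(1)}\ [u_i]-[u_{i-1}]-(z_i-z_{i-1})\ \equiv_{O(1)}\ 0.$$
Thus $[s_i]-[s_{i-1}]\equiv_\ell0$, for a constant $\ell$ that depends only on $\Sigma$.

The reserved registers avoid $T$, and the cells of $T_t$ are processed before those of $T_s$. Every $s_i$ therefore agrees with $s$ on $T_s$ or with $t$ on $T_t$, and so is $m$-extendable. Lemma 3 leads from $s_{i-1}$ to $s_i$ in at most $m(\ell)$ moves. The total number of moves is $O(|s\triangle t|)$.

Finally, each state visited between $s_{i-1}$ and $s_i$ differs from $s_{i-1}$ only within a set $S$ of at most $m(\ell)$ objects. Given a demand over $Y$ with $|Y|<m'$, extend it arbitrarily to a demand over $Y\cup S$. An object that meets this demand in $s_{i-1}$ lies outside $S$, so it also meets it in the visited state. Hence every visited state is $m'$-extendable. ∎

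### A.5 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Necessity was noted in Section 4. Sufficiency and the length bound follow from Proposition 1 for $\Sigma(D)$, since $L(s)\subseteq\Lambda(s)$ and inverse moves are realised by bounded plans.

Whether a move fits is read from a finite table. So $L(s)$ has $O(n^k)$ explicit generators, and membership is decidable in polynomial time (Kannan & Bachem, 1979). Each construction in Section A.4 takes polynomial time for fixed $D$, and the random choices succeed with probability $1-o(1)$. ∎

**Proof of Corollary 1.** If $s$ and $t$ are reachable from each other, every step of the resulting closed walk is an undoable move. The state equation of $\Sigma^\circ(D)$ follows.

Conversely, fix a witness $w$ for each of the finitely many undoable moves up to renaming, and let $m'$ exceed the sizes of these witnesses. In an $m'$-extendable state, the inverse of an undoable move $(X,u,v)$ is realised by embedding $w\triangleleft v$, fixing $X$, and running the plan back to $w$. The path given by Proposition 1 can therefore be followed in $D$ in both directions. ∎

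## Appendix B. Proof of Theorem 2

Subscripts $1$ and $2$ refer to $\Sigma(D_1)$ and $\Sigma(D_2)$. In this appendix, "rich" means $(m,\eta)$-rich with $m$ large enough for all the domains involved and $\eta$ as in Section 3.2.

### B.1 Two tools

The set $\Lambda(s)$ has four properties.

- It is a group, because two extensions of $s$ can be united.
- It depends only on the box of $s$, by Lemma 1(b).
- A vector supported on $Y$ lies in $\Lambda(s)$ if and only if it lies in $\Lambda(s|Y)$, again by uniting extensions.
- It is computable. By Lemma 6, it consists of the vectors in $L(s^*)$ that are supported on the objects of $s$, where $s^*$ is any $m_0$-extendable extension.

Write $s\sim t$ if $[t]-[s]\in\Lambda_2(s)$. This is a decidable equivalence relation. If $s|Y=u$, then $s\sim s\triangleleft v$ if and only if $u\sim v$. Reachability in $D_2$ implies $\sim$, and Proposition 1 gives the converse for large rich states. For the random pair of Definition 4.3, we thus have
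$$\operatorname{cov}_n(D_1,D_2)=\Pr[s\sim t]-e^{-\Omega(n)},\tag{3}$$
where the last term denotes a nonnegative quantity of at most that size.

**Lemma 8 (Replacement Lemma).** *Fix states $u,v$ over $Y$. Draw $s$ uniformly from the states over $n$ objects with $s(\emptyset)=u(\emptyset)$. Choose a uniform embedding $\varphi$ of $u$ into $s$, and put $s'=s\triangleleft\varphi v$. An embedding exists with probability $1-o(1)$. The law of $s'$ is within $o(1)$, in total variation, of the uniform law on states with nullary value $v(\emptyset)$.*

**Proof.** The case $Y=\emptyset$ is immediate. Otherwise, the number of embeddings of $u$ has mean $\Theta(n^{|Y|})$. Its variance is $O(n^{2|Y|-1})$, since maps with disjoint images give independent events. So the law of $(s,\varphi)$ is within $o(1)$ of the uniform law on all such pairs. The same holds for $v$. Replacement is a bijection from the pairs for $u$ to the pairs for $v$. ∎

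Suppose that $v$ is reachable from $u$ in $D_1$. Then $s$ and $s'$ lie in the same $D_1$-class. If $t$ is drawn uniformly from that class, the pair $(s',t)$ has, up to $o(1)$, the law of Definition 4.3 conditioned on the initial nullary value $v(\emptyset)$.

### B.2 Proof of part (a)

We show that the coverage tends to $1$ if and only if $u\sim v$ for every move $(X,u,v)$ of $D_1$. This condition is decidable.

If the condition holds, then $s\sim t$ whenever $t$ is reachable from $s$ in $D_1$. By (3), the coverage is $1-e^{-\Omega(n)}$.

Suppose instead that the coverage tends to $1$, but $u\not\sim v$ for some move. There are finitely many nullary values, so the coverage also tends to $1$ conditionally on each of them. Apply Lemma 8 to $u,v$. With probability $1-o(1)$ we have both $s\sim t$ and $s'\sim t$, and hence $s\sim s'$. This contradicts $u\not\sim v$. ∎

### B.3 Proof of part (b)

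Assume that there are no nullary predicates. Perform the following finite test. For each move $(X,u,v)$ of $\Sigma(D_1)$, take a disjoint copy $(X',u',v')$. For each state $w$ over $X\cup X'$ that extends $u$ and $u'$, check that
$$w\triangleleft v\ \sim\ w\triangleleft v'.$$

**If the test fails, the limit is zero.** Fix $J\ge2$, and take disjoint copies $X_1,\dots,X_J$ of $X$. Define a state on their union whose restriction to each $X_i\cup X_j$, for $i<j$, is a copy of the failing $w$. Applying the move to one copy at a time gives $J$ states that are pairwise inequivalent under $\sim$.

Embed this pattern into $s$ at random, and let $s_1,\dots,s_J$ be the results of the $J$ replacements. The events $s_i\sim t$ are disjoint. By Lemma 8, each has probability at least $\operatorname{cov}_n-o(1)$. Hence $\limsup\operatorname{cov}_n\le1/J$ for every $J$, and we put $N=\infty$.

**If the test succeeds, the limit is the reciprocal of a group order.** Restricting the tested equivalence to $X$ gives $u\approx_2v$. So every move of $\Sigma(D_1)$ preserves the boxes of $D_2$.

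Let $(X,u,v)$ and $(X',u',v')$ be disjoint copies of one such move within the objects of a state $s^*$. Suppose that $u\approx_2s^*|X$ and $u'\approx_2s^*|X'$. By Lemma 1(b), the $D_2$-box of $s^*$ contains a state in which both copies apply. The test then gives
$$([v]-[u])-([v']-[u'])\in\Lambda_2(s^*).\tag{4}$$

Choose representatives $\nu_1,\dots,\nu_q$ of the moves of $\Sigma(D_1)$ up to renaming, on pairwise disjoint sets of objects. Let $g_1,\dots,g_q$ be their vectors, and let $w^\circ$ be the union of their initial states. Define
$$K=\Big\{c\in\mathbb Z^q:\sum_ic_ig_i\in\Lambda_2(w^\circ)\Big\},\qquad G=\mathbb Z^q/K.$$
The order of $G$ is computable by integer linear algebra.

Consider a path of $\Sigma(D_1)$ from $s$ to $t$ that uses $c_i$ copies of $\nu_i$. Let $s^*$ be the disjoint union of $s$ and $w^\circ$. Applying (4) to each step gives
$$[t]-[s]-\sum_ic_ig_i\in\Lambda_2(s^*).$$
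It follows that $\theta(s,t)=c+K$ does not depend on the path, and that $s\sim t$ if and only if $\theta(s,t)=0$. The map $\theta$ is additive along paths.

Every $g\in G$ equals $\theta(u,v)$ for some fixed pair of connected states. Indeed, disjoint copies of the moves $\nu_i$ and their inverses realise any integer combination. Apply Lemma 8 to this pair, so that $\theta(s,s')=g$ with probability $1-o(1)$. Then
$$\Pr[\theta(s,t)=g]=\Pr[\theta(s',t)=0]+o(1)=\Pr[\theta(s,t)=0]+o(1).$$
If $G$ is finite, summing over $g$ shows that $\Pr[\theta(s,t)=0]\to1/|G|$. If $G$ is infinite, summing over arbitrarily large finite subsets shows that the limit is zero. By (3), we may put $N=|G|$. ∎

### B.4 Proof of part (c)

Symmetry and the description of distance zero are immediate. It remains to prove $N_{13}\le N_{12}N_{23}$, where $N_{ij}=N(D_i,D_j)$. We may assume that the right side is finite.

By Section B.3, each $D_1$-class splits into at most $N_{12}$ classes of $\sim$. For large $n$, its rich states therefore lie in at most $N_{12}$ classes of $D_2$. Applying the same statement to $D_2$ and $D_3$, they lie in at most $N_{12}N_{23}$ classes of $D_3$.

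Let $f$ be the fraction of rich states in the $D_1$-class of a uniform state. By the Cauchy–Schwarz inequality,
$$\operatorname{cov}_n(D_1,D_3)\ge\frac{\mathbb E f^2}{N_{12}N_{23}}=\frac{1-o(1)}{N_{12}N_{23}}.$$
Taking limits proves the inequality. ∎

## Appendix C. Proof of Theorem 3

### C.1 Proof of part (a)

The domain has one binary predicate $E$ and one operator. The operator has three parameters, and it requires and deletes the six atoms $E(x_i,x_j)$ with $i\ne j$.

It is NP-complete to decide whether the edges of a graph can be partitioned into triangles (Holyer, 1981). Given a graph on a vertex set $Y$, draw a uniform state over $|Y|^2$ objects that include $Y$. Obtain $s$ by replacing its restriction to $Y$ with the symmetric edge relation of the graph. Obtain $t$ by making that restriction empty. Objects outside $Y$ still meet demands independently, so both states are $(m,\eta)$-rich with high probability, for some $\eta>0$ that depends only on $m$.

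No action adds an atom. An action with a repeated argument deletes a loop, and $s$ and $t$ have the same loops, so no plan from $s$ to $t$ uses such an action. Hence a plan exists exactly when the graph has a triangle partition. ∎

### C.2 Proof of part (b)

It is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling of the plane (Gurevich & Koryakov, 1972).

Given a tile set, use nullary predicates $q_0,q_1,q_2$, a unary predicate *fresh*, and binary predicates $H_c,V_c$ for each colour $c$. A state is in *phase $i$* if $q_i$ is its only true nullary atom. The domain $D_1$ has one operator, which changes phase $0$ to phase $2$. The domain $D_2$ has the following operators.

- For each tile, with left, right, bottom and top colours $a,a',b,b'$, there is an operator with four distinct parameters $x_{00},x_{10},x_{01},x_{11}$. It applies in phase $0$ or $1$ and sets phase $1$. It requires and deletes $\mathit{fresh}(x_{00})$, $V_a(x_{00},x_{01})$ and $H_b(x_{00},x_{10})$. It adds $V_{a'}(x_{10},x_{11})$ and $H_{b'}(x_{01},x_{11})$.
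- One operator changes phase $1$ to phase $2$.
- In phase $2$, one operator adds $\mathit{fresh}(x)$.

Call a plan of $D_2$ a *jump* if its only net effect is to change phase $0$ to phase $2$.

**A periodic tiling gives a jump.** Tile a torus with both sides at least $3$, and take its vertices as objects. Start in phase $0$ with all objects fresh. Let the true binary atoms be the horizontal edges of the first row and the vertical edges of the first column, with their colours.

Apply the tile actions row by row, from left to right. Each action finds its left and bottom edges present, and by periodicity the binary atoms end as they began. Then enter phase $2$ and restore *fresh*.

This fixed pattern embeds into almost every large state in phase $0$. Hence $\operatorname{cov}_n(D_1,D_2)\to1$.

**A jump gives a periodic tiling.** A jump contains at least one tile action. Its tile actions have distinct values of $x_{00}$, since *fresh* is restored only in phase $2$.

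Each binary atom ends with its initial value, so it is added at least as often as it is deleted. Every tile action adds two binary atoms and deletes two. Therefore each binary atom is added exactly as often as it is deleted.

For a tile action $\alpha$, let $\mathrm{right}(\alpha)$ be the action that deletes its added $V$ atom, and let $\mathrm{up}(\alpha)$ be the action that deletes its added $H$ atom. These actions are unique, and their colours match those of $\alpha$.

Both $\mathrm{up}(\mathrm{right}(\alpha))$ and $\mathrm{right}(\mathrm{up}(\alpha))$ have, as their $x_{00}$, the object $x_{11}$ of $\alpha$. So the two maps commute. The assignment $(i,j)\mapsto\mathrm{right}^i\,\mathrm{up}^j(\alpha)$ therefore tiles a quadrant. The powers of a map on a finite set are eventually periodic, so this yields a doubly periodic tiling of the plane.

If there is no periodic tiling, there is no jump. The initial state is in phase $0$ with probability $1/8$, and the goal then differs from it with probability $1/2$. In all other cases the goal equals the initial state. So the coverage is $15/16$ for every $n$.

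Thus the coverage tends to $1$ exactly when a periodic tiling exists. ∎
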